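# Worst-Case Error Rates for Variable Selection by Bootstrap Ranks of Generalized Correlations

Claude

*Autonomous unpublished manuscript*

Hall and Miller suggested ranking $p$ variables by their generalized correlation with a response, and selecting those whose $(1-\alpha)$-level bootstrap interval for rank lies below $p/2$, or below a smaller cutoff $\kappa p$. We ask how often this rule can select a variable that is independent of the response. We work in the large-sample limit, with a fixed finite-dimensional function class, bounded fourth moments, $o(p)$ influential variables, and no asymptotically duplicated null variables. Dependence among variables is otherwise arbitrary. The cutoff $p/2$ turns out to be critical. There, for every $\alpha$, a particular null variable can be selected with probability arbitrarily close to one. Nevertheless, the worst expected fraction of false selections is of order $\alpha$ up to logarithmic factors, and of exact order $\alpha/\log(1/\alpha)$ for conventional correlation. For $\kappa>1/2$ that fraction converges to $2\kappa-1$ as $\alpha\to0$. For fixed $\kappa<1/2$, both error rates equal $\alpha\exp[-\{2u_\kappa+o(1)\}\{\log(1/\alpha)\}^{1/2}]$ as $\alpha\to0$, where $u_\kappa$ is explicit and does not depend on the function class. The same results hold for stability selection based on these rankings.

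**Key Words:** Dependence; False positive; Percentile method; Problem of regions; Reverse hypercontractivity; Stability selection.

## 1. INTRODUCTION

A ranking of explanatory variables becomes a selection method once we decide where to cut it. Hall and Miller (2009a, Section 3.2) proposed making this decision by resampling. The $p$ components of the explanatory vector are ranked in each resample, by generalized correlation with the response, and component $j$ is declared influential if

$$\hat r_+(j)<\kappa p. \tag{1.1}$$

Here $\hat r_+(j)$ is the upper endpoint of a $(1-\alpha)$-level percentile interval for its rank. They suggested $\kappa=\frac12$, on the grounds that a component independent of the response has average rank about $p/2$. To reduce false positives they also used $\kappa=\frac14$ and $\frac18$. Their theory treats the ranking, but not the rule (1.1).

The statement about average rank survives strong dependence among components. However, the distribution of rank can be so skewed that a null component lies just inside the top half in almost every resample. We construct examples of this type, and prove that they are essentially the worst possible. The results show how far the rule can be improved by reducing $\alpha$ or $\kappa$. They concern limits as sample size increases, with a fixed function class, bounded fourth moments, $o(p)$ influential components and no asymptotic duplicates; see (5.1).

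Section 2 introduces the examples, Section 3 defines the method, and Section 4 evaluates some limiting error rates. Section 5 states the theorems, which are proved in the Appendix.

The closest earlier error bounds are for stability selection, which is (1.1) with half-samples in place of bootstrap resamples. Assuming exchangeability, and performance no worse than random guessing, Meinshausen and Bühlmann (2010) bound the expected fraction of false selections by $\kappa^2/(1-\alpha)$. Shah and Samworth (2013) remove those assumptions, and obtain sharper bounds under shape constraints. Their bounds concern variables with low selection probability, which under dependence need not include all null variables. See also Sun and Melikechi (2026) on concentration of selection frequencies. These results hold in finite samples and for general selectors. Ours are asymptotic and specific to correlation ranking, but treat the null variables themselves, without exchangeability or shape constraints.

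The Gaussian representation of the bootstrap that we use is familiar from the problem of regions (Efron and Tibshirani 1998) and from work on ranks (Hall and Miller 2009b). Our main analytic tool is Borell's (1982) reverse hypercontractive inequality, whose use for bounding probabilities of correlated events was developed by Mossel et al. (2006).

## 2. MOTIVATING EXAMPLES

In these examples we use conventional correlation, and the explanatory vector is normal and independent of the response. Limits are taken as $n,p\to\infty$, and are justified by Lemma 1 in the Appendix. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

**Example 1 (Independent components):** A resampled correlation, multiplied by $\sqrt n$, behaves like $N+N'$. The independent standard normal variables $N$ and $N'$ come from the sample and the resample, respectively. Define

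$$H(t)=P\{\Phi(\sqrt2\,t-N)-\Phi(-\sqrt2\,t-N)<\alpha/2\}. \tag{2.1}$$

A component falls in the top fraction $\kappa$ when $|N+N'|>\sqrt2\,\bar\Phi^{-1}(\kappa/2)$. Its limiting selection probability is therefore $H\{\bar\Phi^{-1}(\kappa/2)\}$.

**Example 2 (A component and its noisy copies):** Let $X_{ij}=\rho X_{i1}+(1-\rho^2)^{1/2}\delta_{ij}$ for $j\ge2$, where $X_{i1}$ and the $\delta_{ij}$ are independent standard normal. Put $a=\{(1-\rho)/(1+\rho)\}^{1/2}$. If the standardized statistic for component 1 has absolute value $t$, the proportion of copies ranked ahead of it is

$$f(t,a)=\bar\Phi(at)+\bar\Phi(t/a). \tag{2.2}$$

For each $t>0$ this is below $\frac12$ when $a$ is sufficiently small, because the first term falls short of $\frac12$ by an amount of order $a$ and the second is exponentially small. Thus, when $\rho$ is very close to 1, component 1 is almost always in the top half. Its average rank is restored to $p/2$ by rare resamples in which its statistic is nearly zero.

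**Example 3 (A component outside a tight cluster):** Let component 1 be independent of the others, and let the others be very highly correlated. Component 1 is then usually ranked first or last, and the cutoff hardly matters. As the cluster tightens, the selection probability converges to

$$G(\alpha)=\tfrac12\{\alpha+(1-\alpha)\log(1-\alpha)\}, \tag{2.3}$$

which is asymptotic to $\alpha^2/4$ as $\alpha\to0$. See Section A.7.

## 3. METHODOLOGY

### 3.1 GENERALIZED CORRELATION

The data are pairs $(X_i,Y_i)$, $1\le i\le n$, of $p$-vectors and scalars. Given a vector space $\mathcal H$ of functions, Hall and Miller rank components by decreasing values of

$$\hat\psi_j=\sup_{h\in\mathcal H}\frac{\sum_i\{h(X_{ij})-\bar h_j\}(Y_i-\bar Y)}{[\,n\sum_i\{h(X_{ij})-\bar h_j\}^2]^{1/2}},$$

where $\bar h_j=n^{-1}\sum_ih(X_{ij})$ and $0/0=0$. Linear functions give conventional correlation.

### 3.2 THE SELECTION RULE

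Compute $\hat\psi_j^*$ from a resample, and put $r^*(j)=\#\{l:\hat\psi_l^*\ge\hat\psi_j^*\}$. Let $\hat r_+(j)$ be the $(1-\alpha/2)$-quantile of $r^*(j)$ given the data, where $0<\alpha<1$. Then (1.1) is equivalent to

$$P\{r^*(j)\ge\kappa p\mid\text{data}\}\le\alpha/2. \tag{3.1}$$

A resample may consist of $n$ pairs drawn with replacement, or of $\lfloor n/2\rfloor$ pairs drawn without replacement. The second choice gives stability selection with threshold $1-\alpha/2$. All our results apply to both. We take the probability in (3.1) to be computed exactly.

## 4. NUMERICAL PROPERTIES

Table 1 continues Examples 1 and 3, at three settings used by Hall and Miller. The entries come from (2.1), (2.3) and Theorems 1 and 4, rather than from simulation.

*Table 1. Limiting probability of selecting a given null component, using conventional correlation.*

| $\kappa$ | $\alpha$ | Example 1 | Example 3 | Worst case |
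|---|---|---|---|---|
| 1/2 | 0.10 | $9.4\times10^{-3}$ | $2.6\times10^{-3}$ | 1 |
| 1/4 | 0.02 | $7.7\times10^{-5}$ | $1.0\times10^{-4}$ | at most 0.030 |
| 1/8 | 0.05 | $3.6\times10^{-5}$ | $6.4\times10^{-4}$ | at most 0.059 |

The first entry corresponds to about 47 false selections among the 4,990 independent null components in Hall and Miller's Example 4. They report 70 selections in total, in one run.

## 5. THEORETICAL PROPERTIES

We allow the distribution of $(X_1,Y_1)$ to depend on $n$, and assume that, for some constant $M$:

(a) the pairs $(X_i,Y_i)$ are independent and identically distributed, and $p\to\infty$, at any rate, as $n\to\infty$;

(b) $\mathcal H$ is fixed, contains the constants, and has dimension $d+1\ge2$;

(c) there is a set $\mathcal N$ of $p-o(p)$ null indices $j$, for each of which $X_{1j}$ is independent of $Y_1$;  (5.1)

(d) $EY_1=0$, $EY_1^2=1$ and $EY_1^4\le M$, and for each $j\in\mathcal N$ there is a $d$-vector $U_j$ of functions in $\mathcal H$, evaluated at $X_{1j}$, with zero mean, identity covariance and $E\|U_j\|^4\le M$; and

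(e) for distinct $j,l\in\mathcal N$, the smallest singular value of $\Gamma_{jl}=E(U_jU_l^{\mathrm T}Y_1^2)$ is at most $1-M^{-1}$.

Condition (e) excludes asymptotic duplicates. For conventional correlation, with null components jointly independent of $Y_1$, it says that their correlations are bounded away from $\pm1$. Condition (b) admits polynomials, and splines with fixed knots.

Define the worst individual and average error rates by

$$A(\kappa,\alpha)=\sup\,\limsup_{n\to\infty}\,\max_{j\in\mathcal N}P\{\hat r_+(j)<\kappa p\},$$

$$F(\kappa,\alpha)=\sup\,\limsup_{n\to\infty}\,\frac1p\sum_{j\in\mathcal N}P\{\hat r_+(j)<\kappa p\}.$$

The suprema are over all sequences of distributions satisfying (5.1), for the given $\mathcal H$ and some $M$. Clearly $F\le A$. Put $L=\log(1/\alpha)$.

**Theorem 1.** *If $\frac12\le\kappa<1$ then $A(\kappa,\alpha)=1$ and $F(\kappa,\alpha)\ge2\kappa-1$ for every $\alpha$. Moreover, $F(\kappa,\alpha)\to2\kappa-1$ as $\alpha\to0$.*

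Thus $p/2$ is the largest cutoff at which reducing $\alpha$ can make the average error small, and the smallest at which individual errors are uncontrolled.

To treat smaller cutoffs, let $m(t)=\min_{0<a\le1}f(t,a)$, with $f$ as at (2.2). This function decreases continuously and strictly from $\frac12$ to 0 on $(0,\infty)$. For $0<\kappa<\frac12$, define $u_\kappa$ by $m(u_\kappa)=\kappa$.

**Theorem 2.** *Fix $0<\kappa<\frac12$. As $\alpha\to0$, each of $A(\kappa,\alpha)$ and $F(\kappa,\alpha)$ has the form*

$$\alpha\exp\big[-\{2u_\kappa+o(1)\}L^{1/2}\big]. \tag{5.2}$$

*Furthermore, $u_\kappa\le\bar\Phi^{-1}(\kappa/2)$, with equality if and only if $\kappa\le2\bar\Phi(1)=0.3173\ldots$*

The error rate in Example 1 has the form (5.2), with $\bar\Phi^{-1}(\kappa/2)$ in place of $u_\kappa$. Hence, for conventional correlation and to the accuracy of (5.2), independence is least favorable precisely when $\kappa\le0.3173\ldots$ Between that value and $\frac12$, the noisy copies of Example 2 are worse, and no dependence structure gives a smaller coefficient than they do. These statements concern small $\alpha$. Table 1 shows that independence need not be least favorable at the levels used in practice.

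At the critical cutoff the two error rates separate.

**Theorem 3.** *There are constants $c,C>0$, depending only on $d$, such that for all sufficiently small $\alpha$,*

$$c\,\alpha L^{-3/2}\le F(\tfrac12,\alpha)\le C\alpha L^{d}. \tag{5.3}$$

*For conventional correlation,*

$$c\,\alpha/L\le F(\tfrac12,\alpha)\le C\alpha/L. \tag{5.4}$$

For conventional correlation and small $\alpha$, the original rule is therefore conservative on average, even though it can be almost certain to select particular null components. We have not determined the exact power of $L$ when $d\ge2$.

Our last result holds at each fixed level, and limits what can be gained by lowering the cutoff.

**Theorem 4.** *For all $\kappa,\alpha\in(0,1)$, $A(\kappa,\alpha)\ge G(\alpha)$. If $d=1$ then*

$$A(\kappa,\alpha)\le\frac{1-\kappa}{1-2\kappa}\,\alpha\quad\text{for }\kappa<\tfrac12,\qquad\text{and}\qquad\lim_{\kappa\to0}A(\kappa,\alpha)=G(\alpha).$$

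## APPENDIX: PROOFS OF THEOREMS 1–4

Put $\beta=\alpha/2$ and $z=\bar\Phi^{-1}(\beta)$. As $\alpha\to0$, $z^2\sim2L$ and $\beta z\sim\phi(z)$. Positive constants $c$ and $C$ never depend on $p$, $\beta$ or the dependence structure.

### A.1 REDUCTION TO A GAUSSIAN MODEL

The block matrix $(\Gamma_{jl})_{j,l\in\mathcal N}$ is a covariance matrix with identity diagonal blocks. It is therefore the Gram matrix of orthonormal bases of $d$-dimensional subspaces $\mathcal V_j$ of a Euclidean space. By (5.1)(e) these subspaces are distinct. Let $\Pi_j$ be the projection onto $\mathcal V_j$, let $Z$ and $Z'$ be independent standard normal vectors, and define

$$R_j(x)=|\mathcal N|^{-1}\#\{l\in\mathcal N:\|\Pi_lx\|\ge\|\Pi_jx\|\},\qquad q_j(\kappa)=P\{R_j(Z+Z')\ge\kappa\mid Z\}.$$

**Lemma 1.** *Assume (5.1). For each $\epsilon>0$, uniformly in $j\in\mathcal N$,*

$$P\{q_j(\kappa-\epsilon)\le\beta-\epsilon\}-o(1)\le P\{\hat r_+(j)<\kappa p\}\le P\{q_j(\kappa+\epsilon)\le\beta+\epsilon\}+o(1).$$

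*Proof.* Take a fixed number of independent resamples. Let $w_{ib}$ be the weight of pair $i$ in resample $b$, scaled so that $\sum_iw_{ib}=n$. Under either resampling scheme, $n^{-1}\sum_iw_{ib}w_{ib'}\to1+I(b=b')$ and $n^{-2}\sum_iw_{ib}^4\to0$ in probability. By (5.1)(d), in resample $b$,

$$\sqrt n\,\hat\psi_l^*=\Big\|n^{-1/2}\sum_iw_{ib}U_{il}Y_i\Big\|+o_p(1),$$

where $U_{il}$ is the version of $U_l$ for pair $i$.

Consider any sequence of tuples of null indices, of fixed length, and pass to a subsequence along which their matrices $\Gamma_{jl}$ converge. Apply Lyapunov's theorem conditionally on the weights. The displayed statistics have the same joint limit as the variables $\|\Pi_l(Z+Z_b')\|$, where the $Z_b'$ are independent copies of $Z'$. By (5.1)(e), the difference between the squared limits for distinct indices is a nonzero quadratic form in a normal vector. Ties in the limit therefore have probability zero.

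Up to $o(1)$, each mixed moment of the values of $r^*(j)/p$ in these resamples is an average of probabilities involving a fixed number of such comparisons. It thus differs from the corresponding moment of the $R_j(Z+Z_b')$ by $o(1)$, uniformly in $j$. By polynomial approximation, for continuous $g_1,g_2:[0,1]\to[0,1]$,

$$Eg_2\big(E[g_1\{r^*(j)/p\}\mid\text{data}]\big)-Eg_2\big(E[g_1\{R_j(Z+Z')\}\mid Z]\big)\to0.$$

Sandwich the two indicator functions implicit in (3.1) between continuous functions. ∎

From now on we work in the Gaussian model, write $p$ for $|\mathcal N|$, and call $j$ *selected* if $q_j=q_j(\kappa)\le\beta$. For almost every $x$ the $R_j(x)$ are distinct multiples of $1/p$, so

$$\#\{j:|R_j(x)-\tfrac12|\le h\}\le2hp+1. \tag{A.1}$$

### A.2 INEQUALITIES FOR RANKS

Given $j$, write $x=v+y$ with $v\in\mathcal V_j$ and $y\perp\mathcal V_j$, and write $R_j(v,y)$ for $R_j(x)$. Let $\delta_{jl}=\|\Pi_j-\Pi_l\|$, in operator norm, and $D_j=p^{-1}\sum_l\delta_{jl}$.

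**Lemma 2.**

1. *$R_j(\lambda v,y)$ is nonincreasing in $\lambda\ge0$.*
2. *If $v$ is fixed, $0<\|v\|\le\sqrt2\,t$ and $y\sim N(0,2I)$, then $ER_j\ge m(t)$.*
3. *If $v\sim N(0,I)$ and $y\sim N(b,I)$ are independent, then $ER_j\ge\frac12$ for every $b$.*
4. *There is $\tau=\tau(d)\in(0,1]$ such that, if instead $v\sim N(0,\tau^2I)$ in part 3, then $ER_j\ge\frac12+cD_j$.*

*Proof.* Fix $l\ne j$. Let $\rho_i$ and $\sigma_i$ be the cosines and sines of the principal angles between $\mathcal V_j$ and $\mathcal V_l$, ordered so that $\sigma_1=\delta_{jl}=\delta$ is the largest sine. In suitable orthonormal coordinates,

$$\|\Pi_lx\|^2-\|\Pi_jx\|^2=\Delta+\Xi,\qquad\Delta=\sum_i\sigma_i^2(y_i^2-v_i^2),\qquad\Xi=2\sum_i\rho_i\sigma_iv_iy_i.$$

With $\lambda v$ in place of $v$, this expression is concave in $\lambda$ and nonnegative at $\lambda=0$. Part 1 follows.

For part 2, choose a unit vector $e\in\mathcal V_l$ orthogonal to the $(d-1)$-dimensional space $\mathcal V_j\cap v^\perp$. We may write $e=\rho v/\|v\|+\sigma e'$, with $\rho,\sigma\ge0$ and $e'$ a unit vector orthogonal to $\mathcal V_j$. Then $\|\Pi_lx\|\ge|\rho\|v\|+\sigma e'\cdot y|$. If $\sigma=0$ this is at least $\|v\|$. Otherwise it is at least $\|v\|$ with probability $f\{\|v\|/\sqrt2,\sigma/(1+\rho)\}\ge m(t)$.

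For part 3, the $i$th term of $\Delta+\Xi$ is a quadratic form with eigenvalues $\pm\sigma_i$. It equals $\sigma_i(V_i^2-V_i'^2)$, where all the $V_i$ and $V_i'$ are independent normal variables with unit variance, and $(EV_i)^2-(EV_i')^2=\sigma_i(Ey_i)^2\ge0$. Thus $\sum\sigma_iV_i^2$ is stochastically at least as large as the independent variable $\sum\sigma_iV_i'^2$, and exceeds it with probability at least $\frac12$.

For part 4, symmetry in $v$ gives

$$2P(\Delta+\Xi\ge0)-1=P(\Delta\ge|\Xi|)-P(\Delta<-|\Xi|).$$

The first event on the right holds if $|y_1|\ge1$, $\|v\|\le\frac12$ and $|v\cdot e|\le\delta/4$, where now $e$ is a unit vector parallel to $(\rho_i\sigma_iy_i)_i$. Indeed, then $\Delta\ge\frac34\sum\sigma_i^2y_i^2$ and $|\Xi|\le\frac12\sum\sigma_i^2y_i^2$. These conditions have probability at least $c\delta$ when $\tau=1$, and their probability increases as $\tau$ decreases.

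The second event implies both $|y_1|\le\|v\|$ and $|\Xi|\le S^2$, where $S^2=\sum\sigma_i^2v_i^2$. The former has probability at most $E\|v\|\le\sqrt d\,\tau$. If $\delta\le\frac12$ then, given $v$, $\Xi$ is normal with standard deviation at least $S$, so the latter has probability at most $ES\le\sqrt d\,\tau\delta$. For every $\delta$, therefore, the second event has probability at most $2\sqrt d\,\tau\delta$. Choose $\tau$ small and average over $l$. ∎

Put $Z_j=\Pi_jZ$ and $\zeta_j=\|Z_j\|$. Given $Z$, let $Q_j$ be the distribution in part 3 with $b=Z-Z_j$. The conditional distribution of $Z+Z'$ has density

$$\exp(v\cdot Z_j-\zeta_j^2/2)\ge\exp(-\zeta_j\|v\|-\zeta_j^2/2)$$

with respect to $Q_j$. This lower bound and $Q_j(R_j\ge\kappa\mid\|v\|)$ are both nonincreasing in $\|v\|$, and so are nonnegatively correlated. Hence

$$q_j\ge Q_j(R_j\ge\kappa)\,\Lambda(\zeta_j),\qquad\Lambda(\zeta)=e^{-\zeta^2/2}Ee^{-\zeta\chi_d}\ge c(1+\zeta)^{-d}e^{-\zeta^2/2}, \tag{A.2}$$

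where $\chi_d$ is the length of a standard normal $d$-vector. For $\kappa<\frac12$, part 3 now gives

$$q_j\ge\frac{\frac12-\kappa}{1-\kappa}\,\Lambda(\zeta_j). \tag{A.3}$$

**Lemma 3.** *Let $0\le g\le1$, $Eg(Z+Z')\ge\theta>0$ and $W=E\{g(Z+Z')\mid Z\}$. For $0<\lambda<\frac12$ and $w>0$,*

$$P(W\le w)\le\theta^{-1/\lambda}w^{1-2\lambda}.$$

*Proof.* Let $V$ and $V'$ be jointly normal standard vectors with cross-covariance $\rho I$. Borell's (1982) inequality states that $\|E\{h(V')\mid V\}\|_s\ge\|h(V')\|_r$ whenever $h\ge0$, $s\le r<1$ and $\rho^2\le(1-r)/(1-s)$. Take $\rho^2=\frac12$, $r=\lambda$ and $s=2\lambda-1$. Since $g^\lambda\ge g$, we obtain $EW^{2\lambda-1}\le\theta^{-1/\lambda}$. Apply Markov's inequality. ∎

### A.3 A GENERAL LOWER BOUND

For $t>0$, $f(t,a)$ extends continuously to $a=0$ with value $\frac12$, which it approaches from below. Also $\bar\Phi(t)\le m(t)\le2\bar\Phi(t)$, and $f$ is strictly decreasing in $t$. So the minimum defining $m$ is attained, and $m$ has the properties stated in Section 5.

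Choose points $\omega_0,\ldots,\omega_d$ at which functions in $\mathcal H$ can take arbitrary values. Let $K$ be uniform on $\{1,\ldots,d\}$, let $S_0$ be a symmetric random sign, let $S_j$ be a random sign with mean $\rho_j\in[0,1)$, and let $Y_1$ be standard normal, all independent. Put $X_{1j}=\omega_0$ if $K=1$ and $S_0S_j=-1$, and $X_{1j}=\omega_K$ otherwise.

We may take $U_j$ to consist of $\sqrt d\,S_0S_jI(K=1)$ and $d-1$ functions of $K$ that are common to all $j$. Then (5.1) holds if the $\rho_j$ are bounded away from 1. The common coordinates cancel from comparisons, so the Gaussian model ranks the values

$$|\rho_j\xi_0+(1-\rho_j^2)^{1/2}\xi_j|, \tag{A.4}$$

where $\xi_0,\xi_1,\ldots$ are coordinates of $Z+Z'$.

Suppose $m(t)=f(t,a)<\kappa$, and let $0<\eta<\{\kappa-m(t)\}/\{1-m(t)\}$. Give a fraction $1-\eta$ of the components $\rho_j=(1-a^2)/(1+a^2)$. Give the others, which we call hubs, $\rho_j=\rho'$. Let $p\to\infty$ and then $\rho'\to1$. By the law of large numbers, the proportion of non-hubs ahead of a given hub $j$ converges in probability to $f(|\xi_0|/\sqrt2,a)$. Since $\eta+(1-\eta)m(t)<\kappa-\epsilon$ for small $\epsilon$,

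$$q_j(\kappa-\epsilon)\le P(|\xi_0|<\sqrt2\,t\mid Z)+o_p(1).$$

By Lemma 1, whenever $m(t)<\kappa$,

$$A(\kappa,\alpha)\ge H(t),\qquad F(\kappa,\alpha)\ge\frac{\kappa-m(t)}{1-m(t)}\,H(t),\qquad H(t)\ge2\bar\Phi(z+\sqrt2\,t). \tag{A.5}$$

The last inequality is immediate from (2.1).

### A.4 PROOF OF THEOREM 1

For $t=\beta/2$ we have $H(t)=1$ and $m(t)<\frac12$. Thus (A.5) gives both lower bounds.

For the limit, fix $\theta\in(0,1)$ and let $J=\{j:P(R_j\ge\kappa)\le\theta\}$, where $R_j=R_j(Z+Z')$. By Lemma 2(3) and scale invariance, $ER_j\ge\frac12$. Hence $E(\kappa-R_j)_+\le\kappa-\frac12+\theta$ for $j\in J$.

If $k$ members of $J$ have $R_j<\kappa$, then $\sum_{j\in J}(\kappa-R_j)_+\ge k(k-1)/(2p)$. Since $Ek\ge(1-\theta)|J|$, Jensen's inequality gives

$$|J|/p\le(2\kappa-1+2\theta+p^{-1})/(1-\theta)^2.$$

By Lemma 3 with $\lambda=\frac14$, each $j\notin J$ is selected with probability at most $\theta^{-4}\beta^{1/2}$. Apply Lemma 1 and let $\epsilon$, $\beta$ and $\theta$ tend to zero, in that order. ∎

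### A.5 PROOF OF THEOREM 2

The lower bounds follow from (A.5), with $t>u_\kappa$ arbitrarily close to $u_\kappa$.

For the upper bound, fix $0<t<u_\kappa$ and a small $\lambda>0$. Put $s=\sqrt2\,t$ and $\theta=m(t)-\kappa>0$. Constants in this proof may depend on $\kappa$, $t$ and $\lambda$. By (A.3), selection implies $\zeta_j\ge z-1$ when $z$ is large. Also, $P(\zeta_j>z+s)\le Cz^{d+1}\beta e^{-sz}$.

Condition on $Z_j$, with $\zeta=\zeta_j\in[z-1,z+s]$. Let $\mathcal B\subset\mathcal V_j$ be the ball of radius $\lambda$ centered at $(s-\lambda)Z_j/\zeta$, and let $g(y)$ be the average of $I\{R_j(v,y)\ge\kappa\}$ over $v\in\mathcal B$. Take $y=(I-\Pi_j)(Z+Z')$, which is independent of $Z_j$. By Lemma 2(2), $Eg(y)\ge\theta$.

On $\mathcal B$ we have $\|v-Z_j\|\le\zeta-s+2\lambda$. Hence, with $W=E\{g(y)\mid Z\}$,

$$q_j\ge cW\exp\{-(\zeta-s+2\lambda)^2/2\}.$$

Selection therefore requires $W\le w=C\beta\exp\{(\zeta-s+2\lambda)^2/2\}$. For large $z$, $w\ge e^{-(2+s)z}$. By Lemma 3, applied in $\mathcal V_j^\perp$, the conditional selection probability is at most $Cwe^{2\lambda(2+s)z}$. Integrating against the density of $\chi_d$, and adding the tail bound above, we find that

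$$P(j\text{ is selected})\le Cz^{d+1}\beta\exp\{-sz+\lambda(6+2s)z\}.$$

The same argument applies at level $2\beta$ and any cutoff in $(\kappa,m(t))$, so Lemma 1 transfers the bound to $A$. Since $sz\sim2tL^{1/2}$, letting $\lambda\downarrow0$ and $t\uparrow u_\kappa$ proves (5.2).

Finally, the derivative of $f(t,e^{-h})$ with respect to $h>0$ has the sign of $t^2\sinh(2h)-2h$. This is always positive if $t\ge1$, and is negative for small $h$ if $t<1$. Thus $m(t)=2\bar\Phi(t)$ if and only if $t\ge1$, which gives the last assertion. ∎

### A.6 PROOF OF THEOREM 3

**Lower bounds.** For small $t$, $m(t)\le f(t,t^2)\le\frac12-ct^3$. Taking $t=1/z$ in (A.5) gives the lower bound in (5.3).

For (5.4), put $a=1/z$, $\eta=a^2/\pi$, $\rho=(1-a^2)/(1+a^2)$ and $\sigma=(1-\rho^2)^{1/2}$. Use a three-factor normal design, independent of the response. In its Gaussian model a fraction $\eta$ of the components, the hubs, have statistic $|\xi_0|$. The rest have statistics

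$$|\rho\xi_0+\sigma(\xi_1\cos\vartheta_l+\xi_2\sin\vartheta_l)|,$$

with the $\vartheta_l$ equally spaced on the circle. To satisfy (5.1)(e), add independent normal noise to every component and restandardize. Let the noise variance tend to zero after $p\to\infty$.

Put $T=(\xi_1^2+\xi_2^2)^{1/2}$. If $\xi_0>aT$, a non-hub precedes a hub only when $\xi_1\cos\vartheta_l+\xi_2\sin\vartheta_l\ge a\xi_0>a^2T$. In the limit this holds for a proportion at most $\frac12-\eta$ of non-hubs. Since $\eta+(1-\eta)(\frac12-\eta)<\frac12$, each hub satisfies, for small $\epsilon$,

$$q_j(\tfrac12-\epsilon)\le P(\xi_0\le aT\mid Z)+o_p(1).$$

Suppose the coordinate of $Z$ corresponding to $\xi_0$ exceeds $z+B/z$, and those corresponding to $(\xi_1,\xi_2)$ form a vector of length at most 1. For fixed $B$ this event has probability at least $c\beta$. Because $\bar\Phi(x-h)\le\bar\Phi(x)e^{(x+1)h}$ for $x,h\ge0$, on this event and for large $z$,

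$$P(\xi_0\le aT\mid Z)\le\beta e^{-B}Ee^{2(1+\chi_2)}.$$

For a sufficiently large constant $B$ the right side is below $\beta/2$. Hence $F\ge c\eta\beta\ge c\alpha/L$.

By Lemma 1, and doubling $\beta$, it suffices to prove the upper bounds in the Gaussian model with $\kappa=\frac12+\beta^2$, $p\ge\beta^{-2}$ and $\beta$ small. We assume this for the rest of the section.

**Upper bound in (5.3).** Put $\varepsilon_j=\beta(1+\zeta_j)^de^{\zeta_j^2/2}\ge\beta$. Let $Q_j'$ be the distribution in Lemma 2(4), with $b=Z-Z_j$. Since $Q_j'\le\tau^{-d}Q_j$, (A.2) shows that a selected index satisfies $E_{Q_j'}(R_j-\frac12)_+\le C\varepsilon_j$. By Lemma 2(4) it follows that

$$D_j\le C\varepsilon_j,\qquad E_{Q_j'}|R_j-\tfrac12|\le C\varepsilon_j. \tag{A.6}$$

Let $o$ be a nonrandom index minimizing $D_j$. The triangle inequality gives $\delta_{jo}\le2D_j$. Call $j$ *regular* if $\varepsilon_j\le z^{-2}$ and $\|Z_j-Z_o\|\le2z\delta_{jo}$. The first condition fails with probability at most $C\beta z^{2d}$, because $P(\chi_d>\zeta)\le C\zeta^{d-2}e^{-\zeta^2/2}$ for large $\zeta$. The second fails with probability at most $P(\chi_{2d}>2z)\le C\beta$.

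If $j$ is regular and selected, then $\delta_{jo}\le Cz^{-2}$, $\|Z_j-Z_o\|\le C/z$ and $\zeta_j\le2z$. Consequently $\varepsilon_j\le C\varepsilon_o$ and $\zeta_o\le3z$. The covariance matrices of $Q_j'$ and $Q_o'$ have eigenvalues in $[\tau^2,1]$, and their difference has rank at most $2d$ and norm at most $\delta_{jo}$. By Pinsker's inequality, these distributions are within $C/z\le\frac14$ in total variation. Markov's inequality and (A.6) now give

$$Q_o'(|R_j-\tfrac12|\le C\varepsilon_o)\ge\tfrac14.$$

By (A.1), at most $C\varepsilon_op$ indices have this property. Since $E\{\varepsilon_oI(\zeta_o\le3z)\}\le C\beta z^{2d}$, (5.3) follows.

**Upper bound in (5.4).** Now $d=1$. Let $e_l$ be a unit vector spanning $\mathcal V_l$, and write $x_l=e_l\cdot x$ for any vector $x$. We regard $v=x_j$ and $Z_j$ as scalars. Let $\mu$ be either $N(b,I)$, or $N(b,2I)$ with $b=0$. Call $j$ *$t$-central for $\mu$* if

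$$\mu\{R_j(t,y)<\kappa\text{ and }R_j(-t,y)<\kappa\}\ge0.9.$$

By Lemma 2(1), such an index is $s$-central for all $s\ge t$.

**Lemma 4.** *There is an absolute constant $t_0\in(0,1)$ with the following property. Let $\beta\le t\le t_0$, and let $J$ be the set of $t$-central indices $j$ with $t|b_j|\le1$. Then $|J|\le Ct^2p$. Moreover, for each $j\in J$, at least $5p/6$ indices $l$ satisfy $\big||b_l|-|b_j|\big|\le10t$.*

*Proof.* Fix $j\in J$. For $l\ne j$ write $\pm x_l=\rho_lx_j+\sigma_ly_l$, where $\rho_l\ge0$, $\sigma_l>0$, and $y_l$ is the coordinate of $y$ along a unit vector. Put $a_l=\sigma_l/(1+\rho_l)$ and $\bar a=p^{-1}\sum_{l\ne j}a_l$. When $x_j=s>0$, index $l$ precedes $j$ if and only if $y_l\ge a_ls$ or $y_l\le-s/a_l$. Therefore

$$R_j(s,y)+R_j(-s,y)\ge1-N_1+N_2,$$

where $pN_1$ counts the $l\ne j$ with $|y_l|<a_ls$, and $pN_2$ counts those with $a_l|y_l|\ge s$. The density of $y_l$ is at most $0.4$, so $E_\mu N_1\le s\bar a$. Thus, for each $s\ge t$, with $\mu$-probability at least $0.8$,

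$$N_2\le10s\bar a+2\beta^2,\qquad\tfrac12-\beta^2-10s\bar a\le R_j(s,y)<\kappa. \tag{A.7}$$

Call $l\ne j$ *far* if $\mu(a_l|y_l|\ge t)\ge\frac12$, and let $\gamma p$ be the number of far indices. By (A.7) with $s=t$, $0.3\gamma\le10t\bar a+2\beta^2$. If $l\ne j$ is not far, then $a_l\le2t$ and $a_l|E_\mu y_l|\le t$. In particular $\bar a\le2t+\gamma$. For small $t_0$, these bounds give $\bar a\le Ct$ and $\gamma\le Ct^2\le\frac16$. An index that is not far has $1-\rho_l\le8t^2$ and $\sigma_l|E_\mu y_l|\le2t$, which proves the second assertion.

For the first assertion, choose $o\in J$ maximizing $|b_j|$, and let $g$ be the density of $x_j-b_j$ under $\mu$. For $j\in J$ put

$$\mathcal E_j=\{t\le x_j\le2t,\ R_j<\kappa,\ |R_j-\tfrac12|\le Ct^2\}.$$

By (A.7) and the independence of $x_j$ and $y$, $\mu(\mathcal E_j)\ge ct\,g(b_j)\ge ct\,g(b_o)$. By (A.1), at most $Ct^2p$ of these events occur together.

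If any of them occurs, at least $p/3$ indices have $|x_l|\le2t$. At least $p/6$ of those also satisfy $\big||b_l|-|b_o|\big|\le10t$. For every $l$ satisfying this last inequality, $\mu(|x_l|\le2t)\le Ct\,g(b_o)$. Markov's inequality gives $\mu(\bigcup_j\mathcal E_j)\le Ct\,g(b_o)$. Hence $|J|\,ct\,g(b_o)\le Ct^2p\cdot t\,g(b_o)$, as required. ∎

Put $t_j=100\beta/\phi(Z_j)\ge\beta$. We divide the selected indices into two groups.

First suppose $t_j\le1/z$, so that $|Z_j|\le z$. If $j$ is not $t_j$-central for $N(Z,I)$, then for one choice of sign, $R_j(\pm t_j,y)\ge\kappa$ with conditional probability above $0.05$. Lemma 2(1) then gives

$$q_j\ge0.05\,t_je^{-3/2}\phi(Z_j)>\beta.$$

So every selected $j$ in this group is $t_j$-central. Apply Lemma 4, with $t$ the largest $t_j$ among them. There are at most $Ct^2p$ such indices, and at least $5p/6$ indices $l$ have $ct\le t_l\le Ct$. The size of the group is therefore at most $C\sum_lt_l^2I(t_l\le C/z)$, whose expectation is at most

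$$Cp\beta^2\int_{\phi(x)\ge c\beta z}\frac{dx}{\phi(x)}\le\frac{Cp\beta}{z^2}.$$

Next suppose $t_j>1/z$. This event has probability at most $C\beta$, and implies $|Z_j|\ge z-1$. Assume that $j$ is not $t$-central for $N(0,2I)$, where $1/z\le t\le t_0$. By symmetry, $P\{R_j(\pm t,y)\ge\kappa\}\ge0.05$ for both signs. Condition on $Z_j$, and let $W=P\{R_j(t\operatorname{sgn}Z_j,y)\ge\kappa\mid Z\}$, where $y=(I-\Pi_j)(Z+Z')$. If $z-1\le|Z_j|\le z+t/2$, then Lemma 2(1) gives

$$q_j\ge W\{\bar\Phi(z-t/2)-\bar\Phi(z+t/2)\}\ge cW\beta e^{tz/2}.$$

By Lemma 3 with $\lambda=\frac14$,

$$P(j\text{ is selected},\ t_j>1/z)\le2\bar\Phi(z+t/2)+C\beta e^{-tz/4}\le C\beta e^{-tz/4}.$$

Classify $j$ by the least positive integer $k\le t_0z$ for which it is $(k/z)$-central for $N(0,2I)$. By Lemma 4, class $k$ has at most $Ck^2p/z^2$ members, and each contributes at most $C\beta e^{-k/4}$. Each unclassified index contributes at most $C\beta e^{-cz}$. The total is at most $Cp\beta/z^2$, which proves (5.4). ∎

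### A.7 PROOF OF THEOREM 4

Let $x=Z+Z'$, and let $e_j$ and $e_l$ be unit vectors spanning distinct lines. The difference $x_l^2-x_j^2$ is the product of the orthogonal linear forms $x_l-x_j$ and $x_l+x_j$. Therefore

$$q_{jl}:=P(|x_l|\ge|x_j|\mid Z)=\tfrac12(1+V_1V_2),$$

where $V_1$ and $V_2$ are independent and uniform on $[-1,1]$. Direct integration gives $P(q_{jl}\le\alpha/2)=G(\alpha)$.

In (A.4), take $\rho_1=0$ and $\rho_l=\rho'$ for $l\ge2$. As $p\to\infty$ and then $\rho'\to1$, $R_1$ converges in probability to $I(|\xi_0|\ge|\xi_1|)$. Lemma 1 gives $A\ge G(\alpha)$, for every $d$.

Now let $d=1$. Then $\Lambda(\zeta_j)=2\bar\Phi(\zeta_j)$ is uniformly distributed. By (A.3), the selection probability is at most $\alpha(1-\kappa)/(1-2\kappa)$.

Finally, if $j$ is selected then

$$q_{jl}\le\beta+P(|x_l|\ge|x_j|,\ R_j<\kappa\mid Z).$$

The last term has average at most $\kappa$ over $l$. Hence a fraction at least $1-\sqrt\kappa$ of the indices $l$ have $q_{jl}\le\beta+\sqrt\kappa$. If $\alpha+2\sqrt\kappa<1$, Markov's inequality bounds the selection probability by

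$$G(\alpha+2\sqrt\kappa)/(1-\sqrt\kappa).$$

Both upper bounds are continuous in $(\kappa,\alpha)$, so Lemma 1 transfers them to $A$. Letting $\kappa\to0$ completes the proof. ∎
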